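# CONCENTRATION OF INDEPENDENT-REPLICA CKA FROM A SINGLE SWAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minibatch centered kernel alignment (CKA) on a fixed, noisy input pool has two sources of randomness: the observations and the choice of batches. The existing proof of concentration for independent-replica CKA controls them separately, using a covariance count, variance decompositions, and several martingales. We give a shorter proof that treats them together. We swap four inputs into the positions read by one kernel term and observe those inputs again. The resulting identity gives both the variance bound and the exponential tail, for independent minibatches and random partitions alike. An algebraic identity then handles normalization, including the $O(N^{-1})$ bias. This proves every assertion of the concentration theorem and its PSD-stabilized companion, with smaller explicit constants and without invoking a concentration theorem.

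## 1 INTRODUCTION

CKA divides a cross-model HSIC factor by the geometric mean of two self factors (Kornblith et al., 2019). Observation noise can shift all three. Anonymous (2027), which we call the source paper, removes these shifts by placing independent replicas in the two arguments of each factor. Its main result, Theorem 2, shows that the pooled factors and their safeguarded ratio concentrate. Its Theorem 3 transfers the conclusion to a PSD-stabilized score.

The difficulty is dependence. Blocks of a random partition are dependent because they share out one fixed pool. Conditioning on the partition restores independence, but leaves a random conditional mean that needs its own analysis. The source paper carries out this split for each of two sampling schemes, first for variances and again for exponential moments. Can the split be avoided?

It can, because each factor is an average of terms that read only four positions. Move four uniformly chosen inputs into the positions of one term and redraw their noise. The sample keeps its law, that term becomes independent of the original sample, and at most eight positions change. These three facts give Eq. (13). Testing that identity against a linear function bounds the variance, and testing it against an exponential bounds the tail.

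Theorems 2–3 below keep the source's numbering and imply its statements. They rest on the swap (Lemma B1) and one deterministic ratio estimate (Lemma B2). Table 1 compares the arguments. We also prove the mean identities that these theorems use. The source's other baselines and its experiments are outside our scope.

**Table 1:** The two proofs. Lemma labels in the middle column refer to the source paper.

| Component | Source paper | This paper |
|---|---|---|
| Factor variance | Overlap count, permutation martingale, total variance for each scheme (A3–A5) | Eq. (13) with a linear function |
| Exponential tail | Martingale bounds for noise, subsets, and partitions (A8) | Eq. (13) with an exponential |
| Normalization | Hessian and Taylor bounds; separate two-case PSD estimate (A6, A9) | Eq. (14) |
| Variance constant | 80 or 272, by scheme | 64 for both |
| Tail constant | 640 | 256 |
| PSD prefactor | $4/m_*$ | $2/m_*$ |

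## 2 RELATED WORK

**Minibatch and replica estimators.** Song et al. (2012) give the unbiased HSIC estimator and its order-four U-statistic form. Nguyen et al. (2021) pool its minibatch values before normalizing. The model, estimators, mean formulas, and form of the theorems studied here come from the source paper, whose proof is the only earlier one we know. We retain its count of the terms affected by one input, its geometric-mean estimate, and its use of the standard PSD projection inequality. Kutlu (2026) also pairs repeated observations inside HSIC, for independently sampled inputs.

**Concentration without replacement.** The usual approach to random permutations reveals one position at a time (Maurey, 1979). It couples the possible completions at every step and then applies a martingale inequality. Our argument needs one unconditional coupling and no filtration. Hoeffding's (1963) averaging argument and its graph-coloring extension (Ke, 2026) apply to independent rows, so conditioning on the partition would still leave its contribution to be bounded. Ai et al. (2026) prove a product inequality for a complete U-statistic on one uniform subset, rather than on all blocks of a partition.

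**Stein couplings.** The general method we use is established. Eq. (13) is a Stein coupling identity in the sense of Chen and Röllin (2010), who note that a linear test function yields the variance. Barbour et al. (2019) derive moment bounds from such couplings. The differential inequality for the moment generating function follows Chatterjee (2007, proof of Theorem 1.5). Transposition couplings are classical for permutation statistics (Bolthausen, 1984), and Ghosh (2010) uses them for tails of doubly indexed statistics. Our contribution is to choose a coupling that handles the noise and both sampling schemes at once, and to deduce the full theorems from it. Each borrowed step is proved below.

## 3 OBSERVATIONS, SAMPLING, AND ESTIMATORS

Fix clean feature rows $x_i,y_i$, $i\in[n]$, with Gram matrices $A,B$. An *observation* of input $i$ consists of two replicas
$$(\widetilde x_i^{(s)},\widetilde y_i^{(s)})=(x_i+e_i^{(s)},\,y_i+f_i^{(s)}),\qquad s=1,2.$$
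The noise pairs are centered, square integrable, and independent across inputs and replicas. Their law may depend on $i$ but not on $s$. Dependence within a pair is unrestricted. Write $K_A^{(s)},K_B^{(s)}$ for the observed Gram matrices, and $\operatorname{avg}$ for a uniform average over a finite set.

For symmetric $b\times b$ matrices $P,Q$ with $b\ge4$, let $P_{i\cdot}=\sum_{j\ne i}P_{ij}$ and $P_{\cdot\cdot}=\sum_iP_{i\cdot}$. The estimator $\mathrm{HSIC}_1$ is
$$h_1(P,Q)=\frac1{b(b-3)}\Bigg[\sum_{i\ne j}P_{ij}Q_{ij}+\frac{P_{\cdot\cdot}Q_{\cdot\cdot}}{(b-1)(b-2)}-\frac2{b-2}\sum_iP_{i\cdot}Q_{i\cdot}\Bigg].\tag{1}$$

**Sampling schemes.** There are $\beta$ batches of size $b$, chosen independently of the noise, and $N=\beta b$. Scheme (P) observes each input once and cuts a uniform permutation of the $n=N$ inputs into batches. Scheme (I) draws independent uniform $b$-subsets and makes a new observation at every occurrence of an input.

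**SR and IR.** On each batch, the shared-replica (SR) and independent-replica (IR) factors are as follows.

| | $Z_{AB}$ | $Z_A$ | $Z_B$ |
|---|---|---|---|
| SR | $h_1(K_A^{(1)},K_B^{(1)})$ | $h_1(K_A^{(1)},K_A^{(1)})$ | $h_1(K_B^{(1)},K_B^{(1)})$ |
| IR | $\frac12[h_1(K_A^{(1)},K_B^{(2)})+h_1(K_A^{(2)},K_B^{(1)})]$ | $h_1(K_A^{(1)},K_A^{(2)})$ | $h_1(K_B^{(1)},K_B^{(2)})$ |

For $q\in\{AB,A,B\}$, let $\bar Z_q$ be the average over batches and $m_q=\mathbb E\bar Z_q$. Set
$$\widehat\Gamma=\begin{pmatrix}\bar Z_A&\bar Z_{AB}\\ \bar Z_{AB}&\bar Z_B\end{pmatrix},\qquad\Gamma_0=\mathbb E\widehat\Gamma.$$

**Factor kernels.** For a set $D$ of four inputs, put
$$h_D(P,Q)=\operatorname*{avg}_{(i,j,k,l)\text{ ordering }D}\big(P_{ij}Q_{ij}-2P_{ij}Q_{ik}+P_{ij}Q_{kl}\big).\tag{2}$$
Replacing $h_1$ by $h_D$ in the definition of $Z_q$ gives the kernel $h_{q,D}$. It is a fixed symmetric function of four observations.

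**Normalized scores.** For a symmetric $2\times2$ matrix $G$ with positive diagonal, write $\rho(G)=G_{12}/\sqrt{G_{11}G_{22}}$. Suppose $m_A,m_B>0$. For any symmetric $G$, let $G^\sharp$ have the same off-diagonal entry and diagonal entries $G_{11}\vee(m_A/2)$ and $G_{22}\vee(m_B/2)$. The center, safeguarded score, and IR-PSD score are
$$r=\rho(\Gamma_0),\qquad\widehat R_{\rm safe}=\rho(\widehat\Gamma^\sharp),\qquad\widehat R^+=\rho\big(\Pi_+(\widehat\Gamma)+\lambda_NI_2\big).\tag{3}$$
Here $\Pi_+$ replaces negative eigenvalues by zero, and $\lambda_N>0$ is deterministic. The source paper writes $\widehat R_\lambda$ for $\widehat R_{\rm safe}$.

## 4 MEANS AND CONCENTRATION BOUNDS

We identify the centers first and then bound deviations from them. Let $C_i=\mathbb Ee_i^{(1)}f_i^{(1)\top}$ and
$$\Psi_{AB}=\operatorname*{avg}_{i,j,k\in[n]\text{ distinct}}\big[2x_j^\top C_i(y_j-y_k)+\langle C_i,C_j\rangle_F\big].$$
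Define $\Psi_A,\Psi_B$ by using the same model, with its noise, in both roles.

**Proposition 1 (Factor means).** *Under either scheme, the IR means are the clean full-pool factors:*
$$(m_{AB},m_A,m_B)=\big(h_1(A,B),\,h_1(A,A),\,h_1(B,B)\big).$$
*The SR means are obtained by adding $(\Psi_{AB},\Psi_A,\Psi_B)$. For both methods, $\Gamma_0\succeq0$.*

Appendix A gives the proof. In particular $|r|\le1$, and for IR the center $r$ is the clean CKA score $R_0$.

### 4.1 POOLED FACTORS AND SAFEGUARDED RATIOS

**Theorem 2 (Concentration of factors and ratios).** *Consider SR or IR under (I) or (P). Suppose that $m_A,m_B\ge m_*>0$ and that $\operatorname{avg}_D\mathbb Eh_{q,D}^2\le M$ for each $q$. Then*
$$\operatorname{Var}\bar Z_q\le64M/N.\tag{4}$$
*With $\eta=256M/(m_*^2N)$ and any $\varepsilon>0$,*
$$\mathbb E|\widehat R_{\rm safe}-r|^2\le16\eta,\qquad|\mathbb E\widehat R_{\rm safe}-r|\le5\eta,\qquad\mathbb P(|\widehat R_{\rm safe}-r|>\varepsilon)\le\frac{16\eta}{\varepsilon^2}.\tag{5}$$
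*If a measurable score $\widehat R^{\rm comp}$ equals $\rho(\widehat\Gamma)$ on $\{\bar Z_A\ge m_A/2,\ \bar Z_B\ge m_B/2\}$, then*
$$\mathbb P(|\widehat R^{\rm comp}-r|>\varepsilon)\le4\eta+16\eta/\varepsilon^2.\tag{6}$$
*If $|h_{q,D}|\le L$ almost surely for all $q,D$, then for $u>0$,*
$$\mathbb P\Big(\max_q|\bar Z_q-m_q|>u\Big)\le6\exp\Big(-\frac{Nu^2}{256L^2}\Big).\tag{7}$$
*Finally, if $\mathbb E\|\widetilde x_i^{(s)}\|^4$ and $\mathbb E\|\widetilde y_i^{(s)}\|^4$ are at most $\kappa$ for all $i,s$, then every kernel satisfies $\mathbb Eh_{q,D}^2\le16\kappa^2$. Bounded clean rows and uniformly bounded noise fourth moments provide such a $\kappa$.*

The source assumes the second-moment bound for every $D$, whereas we need only its average. The proof is in Appendix B.

### 4.2 THE PSD-STABILIZED SCORE

**Theorem 3 (Risk and bias of IR-PSD).** *For IR under the assumptions of Theorem 2, set*
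$$a_N=\frac2{m_*}\Big(16\sqrt{M/N}+\sqrt2\lambda_N\Big).$$
*Then*
$$\mathbb E|\widehat R^+-R_0|^2\le a_N^2,\qquad|\mathbb E\widehat R^+-R_0|\le a_N.\tag{8}$$
*For $0<\alpha<1$, with probability at least $1-\alpha$,*
$$|\widehat R^+-R_0|\le\frac2{m_*}\Big(16\sqrt{\frac M{N\alpha}}+\sqrt2\lambda_N\Big).\tag{9}$$
*If the kernels are bounded by $L$ in absolute value, then with probability at least $1-\alpha$,*
$$|\widehat R^+-R_0|\le\frac2{m_*}\Big(32L\sqrt{\frac{\log(6/\alpha)}N}+\sqrt2\lambda_N\Big).\tag{10}$$
*In particular, $\lambda_N=O(N^{-1/2})$ gives mean-square error $O(N^{-1})$ and bias $O(N^{-1/2})$.*

Each bound is at most half its counterpart in the source paper. The proof, in Appendix B.4, includes the boundary case $|R_0|=1$.

## 5 CONCLUSION

Concentration of the pooled factors follows from one property: any single term can be made independent of the original sample by changing at most eight positions, without changing the sample's law. Noise and batch selection therefore need no separate treatment. The resulting constants improve on the original ones, although we do not claim that they are optimal.

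## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been formally machine-checked.

## A FOUR-INPUT IDENTITIES AND FACTOR MEANS

**Lemma A1.** *The bilinear form $h_1$ is positive semidefinite, and*
$$h_1(P,Q)=\operatorname*{avg}_{D\subset[b],\,|D|=4}h_D(P,Q).\tag{11}$$

*Proof.* Eq. (11) is due to Song et al. (2012). To check it, put $\sigma=\sum_{i\ne j}P_{ij}Q_{ij}$ and $\tau=\sum_iP_{i\cdot}Q_{i\cdot}$. Summing the three products in (2) over distinct indices shows that the right side of (11) is
$$\frac\sigma{b(b-1)}-\frac{2(\tau-\sigma)}{b(b-1)(b-2)}+\frac{P_{\cdot\cdot}Q_{\cdot\cdot}-4\tau+2\sigma}{b(b-1)(b-2)(b-3)},$$
which simplifies to (1). Positivity follows from a four-point expression familiar from distance covariance (see Bergsma and Dassios, 2014):
$$h_D(P,P)=\tfrac14\operatorname*{avg}_{(i,j,k,l)\text{ ordering }D}(P_{ij}-P_{jk}+P_{kl}-P_{li})^2.\tag{12}$$
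Indeed, the square expands into four products of equal index pairs, eight negatively signed products of pairs sharing one index, and four products of disjoint pairs. □

*Proof of Proposition 1.* A uniform four-subset of a uniform batch is uniform in the pool. Hence (11) gives $m_q=\operatorname{avg}_{D\subset[n]}\mathbb Eh_{q,D}$.

Every off-diagonal Gram entry has its clean value as its mean. For IR, the two entries in each product in (2) come from independent replicas, so the product also has its clean mean. Eq. (11) on the full pool gives the IR formula.

For SR, drop the replica index and write
$$K_{A,ij}K_{B,ij}=\langle\widetilde x_i\widetilde y_i^\top,\widetilde x_j\widetilde y_j^\top\rangle_F,\qquad K_{A,ij}K_{B,ik}=\widetilde x_j^\top(\widetilde x_i\widetilde y_i^\top)\widetilde y_k.$$
Rows are independent and $\mathbb E\widetilde x_i\widetilde y_i^\top=x_iy_i^\top+C_i$. The means of the three products in (2) therefore differ from their clean values by
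$$x_j^\top C_iy_j+x_i^\top C_jy_i+\langle C_i,C_j\rangle_F,\qquad x_j^\top C_iy_k,\qquad0.$$
Averaging with coefficients $1,-2,1$ gives $\Psi_{AB}$. The self factors are special cases.

For IR, $\Gamma_0$ is the Gram matrix of $A,B$ under the positive semidefinite form $h_1$. For SR, every realization of $\widehat\Gamma$ is an average of Gram matrices under $h_1$. Thus $\Gamma_0\succeq0$ in both cases. □

## B CONCENTRATION UNDER BOTH SAMPLING SCHEMES

### B.1 THE SWAP

**Lemma B1.** *Let each input $i\in[n]$ have an arbitrary observation law, and let $h$ be a symmetric measurable function of four observations. Let $H$ be its value on independent observations of a uniform four-subset of $[n]$. Assume $\mathbb EH^2<\infty$ and put $m=\mathbb EH$. Under (I) or (P), the average $Z$ of $h$ over all four-subsets of all batches satisfies*
$$\mathbb EZ=m,\qquad\operatorname{Var}Z\le64\,\mathbb EH^2/N.$$
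*If $|H|\le L$ almost surely, then $\mathbb P(|Z-m|>u)\le2e^{-Nu^2/(256L^2)}$ for $u>0$.*

*Proof.* A *deck* is a uniformly ordered list of the $n$ inputs, each carrying an independent observation. Scheme (P) cuts one deck into batches. Scheme (I) takes the first $b$ positions of each of $\beta$ independent decks.

Let $\mathcal T$ consist of the sets of four positions lying in a common batch, and let $H_T$ be the value of $h$ at $T\in\mathcal T$. Each $H_T$ has the law of $H$, and $Z=\operatorname{avg}_TH_T$, so $\mathbb EZ=m$. The fraction of sets in $\mathcal T$ containing a given position is at most $\binom{b-1}3\big/\big(\beta\binom b4\big)=4/N$.

**Step 1: the identity.** Fix $T\in\mathcal T$, and let $U$ be any fixed set of four positions in the same deck. Exchange the entries at $T\setminus U$ with those at $U\setminus T$, pairing positions in increasing order. Then draw new observations of the four inputs now at $T$. Mark quantities computed afterward with a superscript $U$.

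(a) *The modified decks have the same joint law as the original decks.* A fixed rearrangement keeps the order uniform. Given the order, the redraw keeps the observations independent with their prescribed laws.

(b) *We have $\operatorname{avg}_U\mathbb E[H_T^U\mid\text{original decks}]=m$.* As $U$ varies, the inputs brought to $T$ run through each four-subset of $[n]$ exactly once, and their observations are new.

(c) *We have $\|Z^U-Z\|_p\le64\|H\|_p/N$ for $p\in\{2,\infty\}$.* Only terms meeting $T\cup U$ can change. Since $|T\cup U|\le8$, they form a deterministic subfamily of $\mathcal T$ of relative size at most $32/N$. By (a), each changes by at most $2\|H\|_p$ in $L^p$.

For any $f$ with $f(Z)\in L^2$, applying (a) and then (b) gives
$$\begin{aligned}\mathbb E[(H_T-m)f(Z)]&=\operatorname*{avg}_U\mathbb E\big[(H_T^U-m)f(Z^U)\big]\\&=\operatorname*{avg}_U\mathbb E\big[(H_T^U-m)\big(f(Z^U)-f(Z)\big)\big].\end{aligned}\tag{13}$$
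The average of the left side over $T$ is $\mathbb E[(Z-m)f(Z)]$.

**Step 2: the variance.** Take $f(z)=z$. Cauchy–Schwarz and (c) give
$$\operatorname{Var}Z\le\|H-m\|_2\cdot\frac{64\|H\|_2}N\le\frac{64\,\mathbb EH^2}N.$$

**Step 3: the tail.** Suppose $|H|\le L$. For $t\ge0$, take $f(z)=e^{t(z-m)}$ and put $\varphi(t)=\mathbb Ef(Z)=\mathbb Ef(Z^U)$. Convexity of the exponential gives $|e^x-e^y|\le|x-y|(e^x+e^y)/2$. Since $Z$ is bounded, we may differentiate under the expectation, and (13) and (c) yield
$$\varphi'(t)=\mathbb E[(Z-m)f(Z)]\le2L\cdot\frac{64L}N\,t\,\varphi(t).$$
Integrating from $\varphi(0)=1$ gives $\varphi(t)\le e^{64L^2t^2/N}$. Markov's inequality at $t=Nu/(128L^2)$ then gives $\mathbb P(Z-m>u)\le e^{-Nu^2/(256L^2)}$. Replace $h$ by $-h$ for the lower tail. □

### B.2 NORMALIZATION

**Lemma B2.** *Suppose $\Gamma_0\succeq0$ and $m_A,m_B\ge m_*>0$. For a symmetric $2\times2$ matrix $G$, put $\delta=\|G-\Gamma_0\|_F/m_*$.*

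*(i) If $G\succeq0$ has positive diagonal, then $|\rho(G)-r|\le2\delta$.*

*(ii) There is a linear functional $\ell$, depending only on $\Gamma_0$, such that for every $G$,*
$$|\rho(G^\sharp)-r|\le4\delta,\qquad|\rho(G^\sharp)-r-\ell(G-\Gamma_0)|\le5\delta^2.$$

*Proof.* The relative errors
$$a=\frac{G_{12}-m_{AB}}{\sqrt{m_Am_B}},\qquad v=\frac{G_{11}-m_A}{m_A},\qquad w=\frac{G_{22}-m_B}{m_B}$$
are linear in $G-\Gamma_0$ and at most $\delta$ in absolute value. In case (i), set $v'=v$ and $w'=w$. In case (ii), set $v'=v\vee(-\frac12)$ and $w'=w\vee(-\frac12)$. The score in question is
$$\rho=\frac{r+a}{1+d},\qquad\text{where }1+d=\sqrt{(1+v')(1+w')}.$$
A geometric mean lies between its two arguments, so $d$ lies between $v'$ and $w'$. In particular $|d|\le\delta$. Rearranging,
$$\rho-r=a-\rho d=\frac{a-rd}{1+d}.\tag{14}$$
In case (i), $|\rho|\le1$, so the first expression is at most $2\delta$ in absolute value. In case (ii), $|r|\le1$ and $1+d\ge\frac12$, so the second is at most $4\delta$.

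For the last claim, take $\ell=a-r(v+w)/2$. Squaring the definition of $1+d$ gives $2d=v'+w'+v'w'-d^2$. Substituting into (14),
$$\rho-r-\ell=-(\rho-r)d-\frac r2\big[(v'-v)+(w'-w)+v'w'-d^2\big].$$
Since $(v+1)^2\ge0$, we have $0\le v'-v\le v^2/2$, and likewise for $w$. The bracket therefore lies in $[-2\delta^2,2\delta^2]$, and the whole expression is at most $4\delta^2+\delta^2$ in absolute value. □

### B.3 PROOF OF THEOREM 2

By (11), Lemma B1 applies to each $\bar Z_q$, with $\mathbb EH^2\le M$. This proves (4), and a union bound over the three factors proves (7).

Put $\delta=\|\widehat\Gamma-\Gamma_0\|_F/m_*$. Summing (4) over the four matrix entries gives
$$\mathbb E\delta^2\le\eta.\tag{15}$$
Apply Lemma B2(ii) to $G=\widehat\Gamma$. Because $\mathbb E\ell(\widehat\Gamma-\Gamma_0)=0$, Eq. (15) gives the mean-square and bias bounds in (5). Markov's inequality gives the third bound. A completion can differ from $\widehat R_{\rm safe}$ only if $\delta>\frac12$, which has probability at most $4\eta$. This proves (6).

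For the moment assertion, Cauchy–Schwarz and independence of rows bound the fourth moment of every off-diagonal Gram entry by $\kappa^2$. By Cauchy–Schwarz again, a product of any two such entries has $L^2$ norm at most $\kappa$. The absolute coefficients in each kernel sum to at most four, so $\|h_{q,D}\|_2\le4\kappa$. Finally, $\|x+e\|^4\le8(\|x\|^4+\|e\|^4)$ supplies $\kappa$ from the clean-row and noise bounds. □

### B.4 PROOF OF THEOREM 3

Write $\widehat\Gamma=\Gamma_+-\Gamma_-$, where $\Gamma_+=\Pi_+(\widehat\Gamma)$, $\Gamma_-\succeq0$, and $\Gamma_+\Gamma_-=0$. Since $\Gamma_0\succeq0$,
$$\|\widehat\Gamma-\Gamma_0\|_F^2=\|\Gamma_+-\Gamma_0\|_F^2+\|\Gamma_-\|_F^2+2\operatorname{tr}(\Gamma_0\Gamma_-)\ge\|\Gamma_+-\Gamma_0\|_F^2.$$
Lemma B2(i), applied to $\Gamma_++\lambda_NI_2$, now gives
$$|\widehat R^+-R_0|\le\frac2{m_*}\Big(\|\widehat\Gamma-\Gamma_0\|_F+\sqrt2\lambda_N\Big).\tag{16}$$
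By (15), the Frobenius error in (16) has $L^2$ norm at most $16\sqrt{M/N}$. The triangle inequality in $L^2$ proves the first bound in (8), and Cauchy–Schwarz proves the second. Markov's inequality for the squared Frobenius error proves (9).

For bounded kernels, use $\|\widehat\Gamma-\Gamma_0\|_F\le2\max_q|\bar Z_q-m_q|$ in (16), and apply (7) with $u=16L\sqrt{\log(6/\alpha)/N}$. This proves (10). The stated rates follow from (8). □
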